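# Zeroth-order online convex optimisation beyond Lipschitz samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-point zeroth-order optimisation of a convex, $\ell_q$-Lipschitz mean loss over an $\ell_p$ ball, when the sampled losses need not be Lipschitz. Their increments are only bounded by a concave modulus $\omega$, either in mean square or pathwise. This covers Hölder samples, samples with jumps and noisy evaluations. We determine the high-dimensional minimax sample complexity, up to logarithms at most, for every $\omega$ and $p$: for all $q$ under the mean-square condition, and for $q\le2$ under the pathwise one. For $\alpha$-Hölder samples in Euclidean geometry, the two complexities are $\Theta(d^2/\epsilon^{4-2\alpha})$ and $\Theta(d^{2-\alpha}/\epsilon^{4-2\alpha})$ whenever $d\ge\epsilon^{-4}$. For $q<2$, the mean-square rate has a phase transition at $\alpha=q/2$. Randomised finite differences attain all these rates, so their bias–variance trade-off binds every algorithm.

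## 1 Introduction

A zeroth-order learner minimises an objective from function values alone. If it can evaluate the same random loss at two points, much of the noise cancels in the difference. A convex objective on the Euclidean ball can then be minimised to accuracy $\epsilon$ from order $d/\epsilon^2$ samples (Duchi et al., 2015; Shamir, 2017). Akhavan et al. (2022) and Janz et al. (2025) developed this theory for $\ell_p$ domains and $\ell_q$-Lipschitz losses. The latter work needs only the mean loss to be convex, and gives high-probability guarantees together with matching lower bounds for $q\le2$.

This cancellation relies on the samples being Lipschitz. Yet derivative-free methods are most needed when they are not: simulators branch, performance measures jump, and measurements carry errors. Such roughness is known to slow finite differences (Glasserman and Yao, 1992; L'Ecuyer and Yin, 1998), because a narrow difference amplifies noise and a wide one is biased.

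It is less clear whether this trade-off belongs to the method or to the problem. Hu et al. (2016) proved that it binds learners that see only a biased gradient oracle, but other learners escape it in fixed dimension (Agarwal et al., 2011). Rajaraman (2026) recently showed that escaping it is expensive in high dimension, for independent evaluation noise on the Euclidean ball.

We treat every concave modulus of continuity, in $\ell_p/\ell_q$ geometry, and make three contributions.

1. We identify the effective noise level of a modulus in each geometry, and prove a high-probability regret bound in terms of it. Second moments of the increments suffice.
2. We prove matching algorithm-independent lower bounds in high dimension. This is our main result. It also shows that the $n^{3/4}$ regret of Akhavan et al. (2022) under noisy evaluations has the optimal dimension dependence in this regime.
3. For smooth, strongly convex means in high dimension, we determine the joint dependence on the modulus, the dimension and the condition number.

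To our knowledge, no minimax rate for this problem was previously known for Hölder exponents $0<\alpha<1$, in any geometry.

## 2 Problem setup and main results

Fix $p,q\in[1,\infty]$ and $L,R>0$, and let $\Theta=RB_p^d$. Let $\mu$ be the law of a jointly measurable random function $f$ on $\mathbb R^d$ whose mean $F_\mu$ is convex and $L$-Lipschitz for $\|\cdot\|_q$. In round $t$, the learner chooses a decision in $\Theta$ and two query points anywhere in $\mathbb R^d$. It then observes an independent $f_t\sim\mu$ at both points. The regret $R_n^\mu$ is the cumulative suboptimality of its decisions for $F_\mu$.

A *modulus* is a positive, nondecreasing, concave function $\omega$ on $(0,\infty)$. We allow $\omega(0+)>0$. Every modulus satisfies
$$\omega(t)\,(1\wedge s/t)\le\omega(s)\le\omega(t)\,(1+s/t),\qquad s,t>0.\tag{1}$$

**Definition 1 (Loss classes).** Fix a modulus with $\omega(t)\ge Lt$. The *pathwise* and *mean-square* classes contain those $\mu$ for which, respectively,
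$$|f(x)-f(x')|\le\omega(\|x-x'\|_q)\qquad\text{and}\qquad \mathbb E\,(f(x)-f(x'))^2\le\omega(\|x-x'\|_q)^2$$
for all $x\ne x'$. The sample complexity $N(\epsilon)$ of a class is the least $n$ for which some learner returns $\hat x\in\Theta$ with $\mathbb P\{F_\mu(\hat x)-\min_\Theta F_\mu>\epsilon\}\le10^{-3}$ for every $\mu$ in the class.

Averaging the decisions turns a lower bound on $N$ into one on regret.

**Remark 2 (Examples).** The pathwise class with $\omega(t)=Lt$ is the model of Janz et al. (2025). Adding a constant to $\omega$ allows evaluation noise. Bounded jumps, occurring between $x$ and $x'$ with probability $O(\|x-x'\|_q)$, add a term of order $\sqrt t$ to the mean-square modulus.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $q^*$ for the conjugate of $q$. Constants $c,C,d_0$ are positive and universal unless stated otherwise.

### 2.1 The effective noise level

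Let $\varrho=Rd^{1/q-1/p}$, the $\ell_q$-radius of the largest coordinate cube in $\Theta$.

**Definition 3 (Effective noise).** For a length $\tau>0$, set
$$\sigma(\tau)=\begin{cases}\omega\big(\tau d^{-1/(q\vee2)}\big)&\text{in the pathwise class},\\[2pt] \min_{k\in[1,d]}\sqrt k\;\omega\big(\tau k^{-1/q}\big)&\text{in the mean-square class},\end{cases}\qquad\quad \nu(\tau)=\Big(\frac{d\varrho\,\sigma(\tau)}{\tau}\Big)^2 .$$

For $q\ge2$, the mean-square value is simply $\omega(\tau)$, by (1).

### 2.2 Algorithm and upper bound

Put $\bar p=2\wedge(p\vee(1+1/\log(ed)))$ and $\bar R=Rd^{(1/2-1/p)_+}$. Let $K_p=(\bar p-1)^{-1/2}$ and $K_q=q\wedge\log(ed)$. These two factors are bounded in $d$ unless $p=1$ or $q=\infty$, respectively.

**Definition 4 (Algorithm).** Given $n,\tau,\delta$, set $h=\tau d^{-1/q}$ and $G=K_q\sqrt{\nu(\tau)}/\bar R$. In round $t$, choose
$$x_t=\arg\min_{x\in\Theta}\Big\{\frac{K_p\bar R}{G\sqrt n}\sum_{i<t}\langle g_i,x\rangle+\frac{K_p^2}{2}\|x\|_{\bar p}^2\Big\}.$$
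Draw $\zeta_t$ with independent standard Laplace coordinates, and compute
$$\hat g_t=\frac{f_t(x_t+h\zeta_t)-f_t(x_t-h\zeta_t)}{2h}\operatorname{sign}(\zeta_t),\qquad g_t=\hat g_t\,\mathbf 1\Big\{\|\hat g_t\|_{\bar p^*}\le G\sqrt{\tfrac{n}{\log(4/\delta)}}\Big\}.$$

This is follow-the-regularised-leader (FTRL) with the $\ell_1$ randomisation of Akhavan et al. (2022), given a random radius and truncated as in Nazin et al. (2019).

**Theorem 5 (Upper bound).** *In either class, for all $p,q$, $\tau>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_n^\mu\le CK_q\Big(L\tau n+K_p\sqrt{\nu(\tau)\,n\log(4/\delta)}\Big).$$

The proof is in Appendix A.

### 2.3 Lower bound

We say that *Case I* holds for the mean-square class with $q\ge2$ and for the pathwise class with $q=2$. There we set $(\gamma,j)=(4,0)$. All other settings form *Case II*, where $(\gamma,j)=(8,2)$.

Let $\underline\sigma=\sigma$, except in the pathwise class with $q>2$, where
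$$\underline\sigma(\tau)=\min_{k\in[1,d]}\sqrt k\;\omega\big(\tau d^{-1/q}k^{-1/q^*}\big).$$

**Theorem 6 (Lower bound).** *Fix $p,q\in[1,\infty]$ and either class. There is $c>0$, depending only on $q$, such that for $d\ge d_0$ and $\epsilon\le cL\varrho$,*
$$N(\epsilon)\ge\frac{c}{\log^j(e\varrho/\tau)}\Big(\frac{d\varrho\,\underline\sigma(\tau)}{\tau\epsilon}\Big)^2,\qquad\text{where}\quad\tau=\frac\epsilon L\vee\varrho\,d^{-1/\gamma}.$$

Taking $\tau$ to be a small multiple of $\epsilon/(K_qL)$ in Theorem 5 gives the minimax rate.

**Corollary 7 (Minimax rate).** *Consider the mean-square class with any $q$, or the pathwise class with $q\le2$. For every $p$, every modulus as in Definition 1, and $d^{-1/\gamma}\le\epsilon/(L\varrho)\le c$,*
$$\frac{c}{\log^j(eL\varrho/\epsilon)}\;\le\;N(\epsilon)\Big/\frac{d^2L^2\varrho^2\,\sigma(\epsilon/L)^2}{\epsilon^4}\;\le\;CK_p^2K_q^4 .$$

**Comparing upper and lower bounds.** Normalise $L=\varrho=1$ and let $\omega(t)=t+t^\alpha$, with $\alpha\in[0,1]$. In the range of Corollary 7, and up to the factors shown there, the two theorems give the following rates.

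| Class | Range | $N(\epsilon)$ |
|---|---|---|
| mean-square | $\alpha\le q/2$ | $d^{2}/\epsilon^{4-2\alpha}$ |
| mean-square | $\alpha\ge q/2$ | $d^{3-2\alpha/q}/\epsilon^{4-2\alpha}$ |
| pathwise | $q\le2$ | $d^{2-\alpha}/\epsilon^{4-2\alpha}$ |
| pathwise | $q>2$ and $\alpha\le q^*/2$ | $d^{2-2\alpha/q}/\epsilon^{4-2\alpha}$ |

1. Sample regularity determines the rate even at constant confidence. In the Euclidean pathwise class, the minimax regret has order $\sqrt d\,n^{1-1/(4-2\alpha)}$ for $d^{2-\alpha}\lesssim n\lesssim d^{3-3\alpha/2}$. This joins the two-point rate $\sqrt{dn}$ to the $n^{3/4}$ one-point rate of Flaxman et al. (2005).
2. The transition at $\alpha=q/2$ occurs where $\|\cdot\|_q^{2\alpha}$ ceases to be of negative type (Schoenberg, 1938). Beyond it, no random field can be as rough as the modulus permits in all directions at once.
3. For $q>2$, Janz et al. (2025) suspected that finite differences lose by ignoring gradient sparsity. In the ranges of the table, they lose at most logarithms.

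**On the lower bound.** Lower bounds in which the unknown part of the loss is linear, such as those of Duchi et al. (2015) and Janz et al. (2025), cannot give these rates. Against them, the learner can take wide differences without bias. We instead hide the signal in a thin tube around an unknown subspace. This idea is due to Rajaraman (2026), who obtained a lower bound of $\tilde\Omega(d^{5/2}/\epsilon^2)$ with it. The Euclidean, independent-noise case of our bound should be credited to that work, up to logarithms.

Three further ingredients are needed here:

- The noise must mask query pairs at every separation, while obeying the modulus.
- The tube must be made $\ell_1$-Lipschitz, with a signal that saturates along each coordinate. Otherwise, long sparse differences would reveal it.
- This modification moves each query to a point that depends on the unknown parameters. We control all such points by a counting argument.

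The same construction applies to smooth, strongly convex means, for which the order $d^2/\epsilon^2$ under independent noise is known (Shamir, 2013; Akhavan et al., 2020).

**Theorem 8 (Smooth, strongly convex means).** *Let $p=q=2$. Consider means with $\beta_0I\preceq\nabla^2F_\mu\preceq\beta_1I$ and unconstrained minimiser in $\Theta$. Let $f-F_\mu$ satisfy either increment condition, for any modulus. If $C\le\beta_1/\beta_0\le\sqrt d$ and $\epsilon\le c\beta_0R^2$, then with $\sigma=\sigma(\sqrt{\epsilon/\beta_1})$,*
$$c\,\frac{\beta_1}{\beta_0}\frac{d^2\sigma^2}{\epsilon^2}\le N(\epsilon)\le C\,\frac{\beta_1}{\beta_0}\Big(\frac{d^2\sigma^2}{\epsilon^2}+\frac{d\beta_1R^2}{\epsilon}\Big).$$

For Hölder exponents $\alpha<1$, the two sides match for all sufficiently small $\epsilon$. The proof is in Appendix D.

## 3 Proof of the lower bound

Our hard losses are sums of an unknown convex function and a noise field with a fixed law. We measure the separation of two queries by
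$$D_h^{\rm I}(z)=1\wedge\frac{|z|^2}{dh^2}\qquad\text{or}\qquad D_h^{\rm II}(z)=\frac1d\sum_{i=1}^d\Big(1\wedge\frac{z_i^2}{h^2}\Big),$$
and write $D_h$ for the one that belongs to the case at hand. Note that $D_h^{\rm II}\le D_h^{\rm I}$.

**Definition 9 (Masking noise).** Suppose queries $x,x'$ return $(F(x),F(x'))+\eta$. Suppose also that, given an auxiliary variable $Z$ whose law does not depend on the queries, $\eta$ has a $C^1$ density with Fisher information matrix $J_Z$. The noise is *$(\varsigma,D)$-masking* if, for all queries and all $a,a'\in\mathbb R$,
$$\mathbb E\big[(a,a')J_Z(a,a')^\top\big]\le\frac1{\varsigma^2}\Big(a^2+a'^2+\frac{(a-a')^2}{D(x-x')}\Big).$$

We read $0/0$ as $0$. When the noise is a random field we assume $x\ne x'$, since a repeated query gives nothing new.

**Proposition 10 (Masking fields).** *Let $\tau>0$ and $h=\tau d^{-1/q}$. For either class, there is a centred random field that satisfies its increment condition with modulus $\omega/2$ and is $(c\,\underline\sigma(\tau),D_h)$-masking. Here $c$ depends only on $q$.*

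This is proved in Appendix B. For the convex part, fix a tube width $r\in(0,1]$ and let $\mathcal C=[-d^{-1/2},d^{-1/2}]^d$. With $C_1$ a large universal constant, set
$$\begin{aligned}&\text{Case I:}&&\Lambda=1,&&\|z\|_\diamond=18|z|,&&s=0;\\ &\text{Case II:}&&\Lambda^2=C_1\log(e/r),&&\|z\|_\diamond=\Lambda\|z\|_1/\sqrt d,&&s=\lfloor100d/\Lambda^2\rfloor.\end{aligned}$$

**Proposition 11 (Hidden tube).** *Let $d\ge d_0\vee r^{-\gamma}$. There is a family of convex functions, $1$-Lipschitz for $\|\cdot\|_\diamond$, with the following property. If the noise is independent across rounds and $(\varsigma,D_{r/\sqrt d})$-masking, and*
$$n\le c\,\varsigma^2d^2/(\Lambda^2r^4),$$
*then for every learner, some $F$ in the family satisfies $\mathbb P\{F(\hat x)-\min_{\mathcal C}F>c_0r\}\ge0.004$. Here $c_0>0$ is universal.*

We deduce the theorem first, and then prove this proposition.

### 3.1 Proof of Theorem 6, sample complexity lower bound

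Let $r_0=\tau/\varrho$ and $r=C_2r_0\log^{j/4}(e/r_0)$, with $C_2$ large. For $c$ small and $d_0$ large, we have $d^{-1/\gamma}\le r_0\le r\le1$ and $\Lambda\le C\log^{j/4}(e/r_0)$.

Put $\lambda=Rd^{1/2-1/p}$, so that $\lambda\mathcal C\subset\Theta$, and let $a=\epsilon/(c_0r)$. Consider the losses
$$f(x)=aF(x/\lambda)+\xi(x),$$
with $F$ from Proposition 11 and $\xi$ from Proposition 10 at length $r\varrho$.

Hölder's inequality gives $\|z/\lambda\|_\diamond\le18\Lambda\|z\|_q/\varrho$, where Case I uses $q\ge2$. The mean therefore has $\ell_q$-Lipschitz constant at most $18\Lambda Lr_0/(c_0r)\le L/2$. Hence the law of $f$ belongs to the class.

We have $r\varrho d^{-1/q}=\lambda r/\sqrt d$. After dividing locations by $\lambda$ and values by $a$, the noise is thus $(c\,\underline\sigma(r\varrho)/a,\,D_{r/\sqrt d})$-masking. By Proposition 11, the error exceeds $ac_0r=\epsilon$ with probability at least $0.004$ whenever
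$$n\le c\,\frac{d^2\,\underline\sigma(r\varrho)^2}{\epsilon^2\Lambda^2r^2}.$$
Finally, $\underline\sigma(r\varrho)\ge\underline\sigma(\tau)$ and $\Lambda^2r^2\le Cr_0^2\log^j(e/r_0)$. ∎

**Remark 12 (Independent noise).** Independent $\mathcal N(0,\bar\sigma^2)$ evaluation errors are $(\bar\sigma,D)$-masking for every $D$. Theorem 6 therefore also holds in that model, with $\underline\sigma=\bar\sigma$. Case I applies for $q\ge2$ and Case II for $q<2$.

### 3.2 Proof of Proposition 11, the hidden tube

**The family.** Let $m=\lfloor10^{-4}d\rfloor$. The parameters are a matrix $A\in\mathbb R^{m\times d}$ with $\|A\|_{\rm op}\le3$ and a target $u\in\mathcal C$.

Let $\chi:\mathbb R^{m+d}\to[0,1]$ be smooth and radial, with a fixed profile that equals $1$ up to radius $1$ and $0$ beyond radius $2$. Define
$$\psi(w,y)=\sqrt{1+|w|^2}+\tfrac12|y|^2-\kappa\,\chi(w,y)\langle u,y\rangle,\qquad H_1(y)=r\,\psi(Ay/r,y).$$
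The last term of $\psi$ is supported in the ball of radius $2$, and its first two derivatives are $O(\kappa)$. So we can fix a universal $\kappa\in(0,1/2]$ such that
$$\tfrac12\operatorname{diag}\big((1+|w|^2)^{-3/2}I,\,I\big)\preceq\nabla^2\psi\preceq2I,\qquad|\nabla_w\psi|\le2,\qquad|\nabla_y\psi|\le|y|+1.\tag{2}$$
The target affects $H_1$ only on the tube $\Omega=\{y:|(Ay/r,y)|\le2\}$.

Next we make distant points uninformative. Let $H_0(y)=|y|^2-10$, and fix a smooth convex $\varphi$ with $\varphi(t)=t_+$ for $|t|\ge1$. Set
$$H=H_0+\varphi(H_1-H_0).$$
Then $H\ge H_1$. Since $0\le H_1(y)\le2+3|y|+|y|^2/2$, we have $H=H_1$ for $|y|\le3$ and $H=H_0$ for $|y|\ge9$. The Hessian of $H$ is a convex combination of those of $H_1$ and $H_0$, plus a bounded positive semidefinite term. Thus
$$\tfrac r2I\preceq\nabla^2H\preceq\tfrac CrI.\tag{3}$$

The hard function is
$$F(x)=\min_y\{H(y)+\|x-y\|_\diamond\}.$$
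It is convex and $1$-Lipschitz for $\|\cdot\|_\diamond$. Its minimiser $y(x)$ is unique and continuous in $(x,A,u)$. By Danskin's theorem, $F(x)$ is $C^1$ in $(A,u)$, with the same parameter gradient as $H$ at $y(x)$.

Call $A$ *regular* if $|Av|\ge|v|/400$ for every $3s$-sparse $v$. For a query pair $x,x'$ and a vector-valued function $W$, write
$$Q[W]=|W(x)|^2+|W(x')|^2+\frac{|W(x)-W(x')|^2}{D_{r/\sqrt d}(x-x')}.$$
The next lemma is proved in Appendix C.

**Lemma 13 (Sensitivity).** *For all parameters and queries:*

(a) *If $y(x)\in\Omega$, then $x-y(x)$ is $s$-sparse.*

(b) $Q[\nabla_AF]\le C\Lambda^2r^{4-\gamma}$.

(c) *Let $A$ be regular and $P$ an orthogonal projection. If $\ell\ge0$ and $|Py|\le\ell$ for each $y\in\{y(x),y(x')\}\cap\Omega$, then $Q[P\nabla_uF]\le C\Lambda^2r^2(r+\ell)^2$.*

**The prior.** Give $A$ independent $\mathcal N(0,1/d)$ entries, conditioned on $\|A\|_{\rm op}\le3$. This event has probability at least $1/2$. Independently, let $u=U/\sqrt d$, where the coordinates of $U$ are independent with the biweight density $\frac{15}{16}(1-t^2)_+^2$, as in Janz et al. (2025). This density has variance $1/7$ and Fisher information $10$.

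With probability $1-o(1)$ as $d\to\infty$, uniformly in $r$,
$$A\text{ is regular},\qquad|u|^2\ge0.1,\qquad|Au|\le0.02,\qquad\min_{|z|=1}\|A^\top z\|_1\ge\sqrt d/2.\tag{4}$$
The first claim is the restricted isometry bound, which holds with probability $1-2e^{-cm}$ once $s\log(ed/s)\le cm$ (Baraniuk et al., 2008). A large $C_1$ ensures this condition. The second and third claims are laws of large numbers. For the last, Gordon's (1985) inequality bounds the unconditioned expectation below by $\sqrt{2d/\pi}-\sqrt m$, and Gaussian concentration applies.

**Scores.** Let $x_t,x_t'$ be the queries in round $t$. For the analysis only, mark each round independently with probability $\theta=1\wedge d^2/n$. Let the transcript $\mathcal T$ consist of the learner's seed, the marks, the auxiliary variables and the observations.

The likelihood $\mathcal L(A,u)$ of the transcript is a product of shifted $C^1$ densities. Given $(A,u)$, its scores
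$$S^A=\nabla_A\log\mathcal L=\sum_ts_t^A,\qquad S^u=\nabla_u\log\mathcal L=\sum_ts_t^u$$
are sums of martingale differences. Sum the inequality of Definition 9 over an orthonormal basis of the range of a predictable projection $P$. For either parameter, this gives
$$\mathbb E_{t-1}|Ps_t|^2\le\varsigma^{-2}Q[P\nabla F].\tag{5}$$
Here $\mathbb E_{t-1}$ conditions on the parameters, seed, marks and earlier rounds.

**Step 1: the transcript says little about $A$.** The prior of $A$ is a Gaussian restricted to a convex set. It therefore satisfies the log-Sobolev inequality $\operatorname{Ent}(g)\le\frac1{2d}\mathbb E[|\nabla g|^2/g]$ (Bobkov and Ledoux, 2000).

Following Aras et al. (2019), apply it to $A\mapsto\mathcal L(A,u)$, and integrate over $u$ and the transcript. Independence of $A$ and $u$, (5) and Lemma 13(b) bound the mutual information by
$$I(A;\mathcal T)\le I(A;\mathcal T\mid u)\le\frac{\mathbb E|S^A|^2}{2d}\le\frac{Cn\Lambda^2r^{4-\gamma}}{d\varsigma^2}\le Cc\,d^2.\tag{6}$$

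**Step 2: the visited part of the tube is nearly low-dimensional.** For each set $S$ of $s$ coordinates, fix an $r$-net of the radius-$2$ ball in $\mathbb R^S$, of size at most $(5/r)^s$. A *candidate* for a query $x$ is obtained by replacing some $x_S$ with a net point. When $s=0$, the only candidate is $x$.

Candidates do not depend on the parameters. For $C_1$ large, each query has at most $\binom ds(5/r)^s\le e^m$ of them. By Lemma 13(a), if $y(x)\in\Omega$, then some candidate $\tilde y$ satisfies $|\tilde y-y(x)|\le r$, and hence $|A\tilde y|\le5r$.

Let $K$ be a large constant. Call a candidate *new* for a subspace $E$ if
$$|A\tilde y|\le5r\qquad\text{and}\qquad\operatorname{dist}(\tilde y,E)\ge Kr.$$
Start from $E_0=\{0\}$. In each marked round, scan the candidates of both queries in a fixed order, and add each new one to the current span. Let $E_t$ be the span after round $t$, let $P_t$ project onto $E_t^\perp$, and put $k=\dim E_n$. These depend on $(A,\mathcal T)$ alone. We claim that
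$$\mathbb Ek\le d/10.\tag{7}$$

Fix a transcript with at most $e^m/2$ marks, so that at most $e^{2m}$ candidates are scanned. Draw $A$ independently of it. If $k\ge i$, there is a sequence of $i$ candidates, each with $|A\tilde y|\le5r$ and each at distance at least $Kr$ from the span of its predecessors.

Fix such a separated sequence. Under the unconditioned Gaussian, each image $A\tilde y$ is, given the earlier images, Gaussian with covariance at least $K^2r^2I/d$. Bounding its density shows that it lies in the ball of radius $5r$ with probability at most
$$\big(25ed/(K^2m)\big)^{m/2}\le e^{-4m}$$
for $K$ large. A union bound gives $\mathbb P\{k\ge i\}\le2e^{-2mi}$, and so $\mathbb Ee^{mk}\le3$ for this independent $A$.

By Markov's inequality, there are more than $e^m/2$ marks with probability at most $2d^2e^{-m}$. The Donsker–Varadhan inequality now gives, under the true joint law,
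$$\mathbb Ek\le\frac{I(A;\mathcal T)+\log3}{m}+2d^3e^{-m}.$$
With (6), this proves (7) for $c$ small and $d_0$ large.

**Step 3: little is learnt about $u$ outside $E_n$.** Call round $t$ *missed* if it is unmarked but has a candidate that is new for $E_{t-1}$. At most $d$ marked rounds can have a new candidate, and the mark is independent of whether one exists. The expected number of missed rounds is therefore at most $d(1-\theta)/\theta\le n/d$.

Let $\mathcal G$ be the event that $A$ is regular. On $\mathcal G$, Lemma 13(c) applies to $P_t$ with $\ell=2$ in missed rounds, and with $\ell=(K+1)r$ in all other rounds. The projections $P_t$ are predictable and decreasing. Induction on $t$, using orthogonality of martingale differences and (5), gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}|P_nS^u|^2\big]\le\sum_t\mathbb E\big[\mathbf 1_{\mathcal G}|P_ts_t^u|^2\big]\le\frac{C\Lambda^2r^2}{\varsigma^2}\Big(nr^2+\frac nd\Big)\le\frac{d^2}2.$$
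The last step uses $d\ge r^{-2}$ and a small $c$.

Let $\hat u$ be the projection of $\hat x/\kappa$ onto $\mathcal C$, and let $\pi_u$ be the prior density of $u$. This density vanishes on $\partial\mathcal C$, and $\mathbb E|\nabla\log\pi_u|^2=10d^2$. Integrate by parts in $u$ with $(A,\mathcal T)$ fixed, as in the van Trees inequality:
$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}P_n]=\mathbb E\big[\mathbf 1_{\mathcal G}\langle\hat u-u,\,P_n(\nabla\log\pi_u+S^u)\rangle\big]\le4d\,\big(\mathbb E|\hat u-u|^2\big)^{1/2}.$$
By (4) and (7), the left side is at least $0.8d$. Hence $\mathbb E|\hat u-u|^2\ge0.04$. Since $|\hat u-u|^2\le4$,
$$\mathbb P\{|\hat u-u|^2>0.02\}\ge0.005.\tag{8}$$

**Step 4: optimising $F$ would estimate $u$.** Work on the event (4). By linear programming duality,
$$\min\{\|v\|_\infty:Av=Au\}=\max_{z\ne0}\frac{\langle z,Au\rangle}{\|A^\top z\|_1}\le\frac{0.04}{\sqrt d}.$$
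For a minimising $v$, the point $y^\star=\kappa(u-v)$ lies in $\mathcal C\cap\ker A$. Therefore
$$\min_{\mathcal C}F\le H(y^\star)=r\Big(1+\frac{\kappa^2}2(|v|^2-|u|^2)\Big).$$

Set $c_0=\kappa^2/200$, and suppose that $F(\hat x)\le\min_{\mathcal C}F+c_0r$. The point $y=y(\hat x)$ satisfies $H_1(y)\le F(\hat x)$, so
$$\tfrac12|y|^2-\kappa\chi(Ay/r,y)\langle u,y\rangle\le\tfrac{\kappa^2}2\big(|v|^2+0.01-|u|^2\big)<0.$$
This forces $y\in\Omega$ and $\langle u,y\rangle>0$. We may then replace $\chi$ by $1$ and complete the square, obtaining $|y/\kappa-u|^2\le0.0116$.

By Lemma 13(a), $\hat x$ and $y$ differ in at most $s$ coordinates. Hence $|\hat u-u|^2\le0.0116+4s/d\le0.02$ for $C_1$ large. Comparing with (8), the error exceeds $c_0r$ with probability at least $0.005-o(1)\ge0.004$ under the prior. The same then holds for some fixed $(A,u)$. ∎

### 3.3 On the remaining cases

Some restriction to high dimension is necessary when $\alpha<1$. Differencing against a fixed point turns pathwise Hölder samples into one-point feedback with bounded noise. Then $\mathrm{poly}(d)/\epsilon^2$ samples suffice, up to logarithms (Agarwal et al., 2011).

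We do not determine the dimension exponent for very small $\epsilon$. In Euclidean geometry, Theorem 6 gives lower bounds of order $d^{(5-3\alpha)/2}/\epsilon^2$ pathwise and $d^{(5-\alpha)/2}/\epsilon^2$ in mean square. Both are tight at $\alpha=1$.

We also do not settle coarse accuracies $\epsilon\gtrsim L\varrho$ when $p<q$, or the pathwise class with $q>2$ and $\alpha>q^*/2$. The latter range includes the question about Lipschitz samples raised by Janz et al. (2025).

## A Proof of the upper bound

**Lemma 14 (Variance of a probe).** *Let $\zeta$ have independent standard Laplace coordinates, and let $h=\tau d^{-1/q}$. Under either increment condition, $\mathbb E_f\operatorname{Var}_\zeta f(x+h\zeta)\le CK_q^2\sigma(\tau)^2$.*

*Proof.* In the pathwise class, put $t=\tau d^{-1/(q\vee2)}$ and
$$\tilde f(x)=\inf_y\{f(y)+\omega(t)\|x-y\|_q/t\}.$$
By (1), $f-\omega(t)\le\tilde f\le f$. The map $\zeta\mapsto\tilde f(x+h\zeta)$ is $\omega(t)$-Lipschitz in Euclidean norm. The product Laplace law has Poincaré constant $4$ (Bobkov and Ledoux, 1997). Thus $f(x+h\zeta)$ has standard deviation at most $3\omega(t)$.

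In the mean-square class, fix $k\in[1,d]$, and split the coordinates into $\lceil k\rceil$ blocks $B$ of size at most $2d/k$. Laplace moments give $\mathbb E\|\zeta_B\|_q^2\le CK_q^2|B|^{2/q}$. Let $\zeta'$ be an independent copy of $\zeta$. The Efron–Stein inequality and (1) yield
$$\mathbb E_f\operatorname{Var}_\zeta f(x+h\zeta)\le\frac12\sum_B\mathbb E\,\omega(h\|\zeta_B-\zeta_B'\|_q)^2\le CK_q^2\,k\,\omega(\tau k^{-1/q})^2.$$
Now minimise over $k$. ∎

*Proof of Theorem 5.* The smoothed mean $F_h(x)=\mathbb EF_\mu(x+h\zeta)$ is convex and satisfies $0\le F_h-F_\mu\le CK_qL\tau$. Integration by parts and symmetry give $\mathbb E_{t-1}\hat g_t=\nabla F_h(x_t)$.

By symmetry of $\zeta$, the squared difference of the two evaluations has mean at most four times the quantity in Lemma 14. Also $\Theta\subset\bar RB_{\bar p}^d$ and $\bar Rd^{1/\bar p^*}\le eRd^{1/p^*}$. Hence $\mathbb E_{t-1}\|\hat g_t\|_{\bar p^*}^2\le CG^2$.

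Write $\iota=\log(4/\delta)$, and let $T=G\sqrt{n/\iota}$ be the truncation level. Truncation changes the conditional mean by at most $CG^2/T$ in dual norm. For a minimiser $x^\star$ of $F_\mu$ on $\Theta$, it follows that
$$R_n^\mu\le CK_qL\tau n+\frac{C\bar RnG^2}T+\sum_t\langle g_t,x_t-x^\star\rangle+\sum_t\langle\mathbb E_{t-1}g_t-g_t,\,x_t-x^\star\rangle.$$

Apply Freedman's (1975) inequality twice. With probability at least $1-\delta$, the last sum is at most $C\bar R(G\sqrt{n\iota}+T\iota)$, and
$$\sum_t\|g_t\|_{\bar p^*}^2\le C(nG^2+TG\sqrt{n\iota}+T^2\iota)\le CnG^2.$$
The regulariser is $1$-strongly convex for $\|\cdot\|_{\bar p}$. With step size $\eta=K_p\bar R/(G\sqrt n)$, the FTRL inequality bounds the remaining sum by
$$\frac{K_p^2\bar R^2}{2\eta}+\eta\sum_t\|g_t\|_{\bar p^*}^2\le CK_p\bar RG\sqrt n.$$
Substitute $\bar RG=K_q\sqrt{\nu(\tau)}$ to finish. ∎

## B Construction of masking fields

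For $b\in[0,\infty)^d$, draw $w^1,w^2,w^3$ with independent coordinates $w_i^l\sim\mathrm{Unif}[-b_i,b_i]$. Define
$$\Phi_b(x)=\big(\cos\langle w^l,x\rangle,\ \sin\langle w^l,x\rangle\big)_{l\le3}\in\mathbb R^6.$$

**Lemma 15 (Random waves).** *Let $z=x-x'$, $v=\Phi_b(x)-\Phi_b(x')$ and $M=1\wedge\sum_ib_i^2z_i^2$. Then*
$$|v|\le C\big(1\wedge\|b\|_{q^*}\|z\|_q\big),\qquad\mathbb E|v|^2\le12M,\qquad\mathbb E|v|^{-2}\le C/M.$$

*Proof.* With $X_l=\langle w^l,z\rangle$, we have $|v|^2=\sum_l4\sin^2(X_l/2)$. This gives the first two bounds.

For the third, assume $M>0$. Each $X_l$ is log-concave, so its density is unimodal and bounded by the reciprocal of its standard deviation. Its reduction $\bar X_l\in[-\pi,\pi]$ modulo $2\pi$ therefore has density at most $C/\sqrt M$. Since $|v|\ge(2/\pi)|\bar X|$, we get $\mathbb P\{|v|\le t\}\le(Ct/\sqrt M)^3$. Integrating this tail proves the claim. ∎

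*Proof of Proposition 10.* Each of our fields has the form
$$\xi(x)=\bar\sigma\big(U_0+\langle U,\Phi(x)\rangle\big),\qquad\bar\sigma=c\,\underline\sigma(\tau).$$
Here $(U_0,U)$ has independent biweight coordinates, and $\Phi$ is an independent finite-dimensional random map with $|\Phi(x)|\le3$. The auxiliary variable is $Z=\Phi$.

Put $v=\Phi(x)-\Phi(x')$, and suppose that $v_i\ne0$. The pair $(\xi(x),\xi(x'))$ is an invertible linear image of $(U_0,U_i)$ plus an independent vector, so it has a $C^1$ density.

Shift $U$ by $e=(a-a')v/|v|^2$ and $U_0$ by $e_0=a-\langle e,\Phi(x)\rangle$. This shifts the pair by $\bar\sigma(a,a')$. Data processing for Fisher information gives
$$\bar\sigma^2(a,a')J_Z(a,a')^\top\le10(e_0^2+|e|^2)\le C\big(a^2+(a-a')^2/|v|^2\big).$$
It remains to choose $\Phi$ so that $\mathbb E|v|^{-2}\le C/D_h(z)$ and the increment condition holds. Write $t=\|z\|_q$.

*Pathwise with $q\le2$, or mean-square with $q\ge2$.* Take $\Phi=\Phi_b$, with every $b_i=1/(h\sqrt d)$. Then $M=D_h^{\rm I}(z)\ge D_h(z)$, which gives the reciprocal bound.

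Since $\|b\|_{q^*}=\sqrt d/\tau$, pathwise increments are at most $C\bar\sigma(1\wedge t\sqrt d/\tau)$. For $q\ge2$, we have $M\le1\wedge t^2/\tau^2$, so root-mean-square increments are at most $C\bar\sigma(1\wedge t/\tau)$. In the respective classes, both are at most $\omega(t)/2$ for small $c$, by (1).

*Mean-square with $q<2$.* Take $\Phi=d^{-1/2}(\Phi_{e_i/h})_{i\le d}$, with independent blocks and $e_i$ the coordinate vectors. Let $v^i$ be the increment of $\Phi_{e_i/h}$, and let $M_i=1\wedge z_i^2/h^2$. Summing over indices with $M_i>0$, Cauchy–Schwarz gives
$$\frac1{\sum_i|v^i|^2}\le\frac{\sum_iM_i^2/|v^i|^2}{(\sum_iM_i)^2}.$$
Hence $\mathbb E|v|^{-2}\le C/D$, where $D=D_h^{\rm II}(z)$.

The mean-square increment is at most $C\bar\sigma^2D$, so it suffices to show $\sigma(\tau)^2D\le\omega(t)^2$. We choose $k$ in Definition 3 as follows.

- If $t\ge\tau$, take $k=1$ and use $D\le1$.
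- If $h\le t\le\tau$, take $k=(\tau/t)^q$ and use $D\le d^{-1}\sum_i|z_i/h|^q=1/k$.
- If $t\le h$, take $k=d$, and use $D\le t^2/(dh^2)$ and (1).

*Pathwise with $q>2$.* Let $k$ range over $d$ and the powers of two below $d$, including $1$. Draw independent uniform $k$-subsets $S_k$ of the coordinates, and take $\Phi=(k^{-1/2}\Phi_{\mathbf 1_{S_k}/h})_k$. Increments are at most
$$C\bar\sigma\sum_kk^{-1/2}\big(1\wedge tk^{1/q^*}/h\big).$$
Since $q^*<2$, the dyadic summands increase and then decrease geometrically. The sum is therefore at most $C_q$ times its largest term. By (1), each term is at most $\omega(t)/\underline\sigma(\tau)$. This verifies the increment condition.

For the reciprocal bound, keep $M_i$ and $D$ as above, and let $\Sigma_k=\sum_{i\in S_k}M_i$. Given the subsets, Lemma 15 yields
$$\mathbb E|v|^{-2}\le C\min_k\frac k{1\wedge\Sigma_k}.$$
If $dD\le16$, the choice $k=d$ gives $C/D$. Otherwise, note that $\Sigma_k$ has mean $kD$ and variance at most $kD$. So $\mathbb P\{\Sigma_k<1\}\le1/4$ for $k\ge16/D$, while $\Sigma_d\ge1$ always. The first $k\ge16/D$ with $\Sigma_k\ge1$ thus has expectation at most $(32/D)\sum_{i\ge0}2^i4^{-i}=64/D$. ∎

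## C Proof of Lemma 13, sensitivity of the hard functions

Write $y=y(x)$, $y'=y(x')$, $z=x-x'$, $\Delta=y-y'$ and $D=D_{r/\sqrt d}(z)$. Direct differentiation gives
$$\nabla_AH(y)=\varphi'(H_1-H_0)\,\nabla_w\psi(Ay/r,y)\,y^\top,\qquad\nabla_uH(y)=-\kappa r\,\chi(Ay/r,y)\,y.\tag{9}$$
The first expression vanishes for $|y|\ge9$. By (2), it is bounded by $18$ and is $C/r$-Lipschitz in $y$.

In each case we prove (a), (b) and the following stability bound, for a universal $c_1\in(0,1)$:
$$A\text{ regular},\quad y\in\Omega,\quad\Lambda^2D\le c_1\qquad\Longrightarrow\qquad|\Delta|\le C\Lambda r\sqrt D.\tag{10}$$

**Case I.** On the sphere of radius $9$, $\nabla H(y)=2y$. By convexity, $|\nabla H|\le18$ inside it. The optimality condition then shows that $y(x)$ is the Euclidean projection of $x$ onto $9B_2^d$. This gives (a). The projection is $1$-Lipschitz, which gives (10) and, with (9), also (b).

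**Case II.** Put $g=\nabla H(y)$ and $g'=\nabla H(y')$. Optimality says that $g$ is a subgradient of $\|\cdot\|_\diamond$ at $x-y$. Thus $|g_i|\le\Lambda/\sqrt d$, with equality wherever $x_i\ne y_i$.

On the convex set $\Omega'=\{y:|(Ay/r,y)|\le3\}$, we have $H=H_1$. There, (2) gives
$$|\nabla H|\le10,\qquad\nabla^2H\succeq cA^\top A/r.\tag{11}$$
So $x-y$ is $s$-sparse whenever $y\in\Omega'$, which proves (a).

Call a coordinate *large* if $|z_i|>r/\sqrt d$. There are at most $dD$ large coordinates, and the rest of $z$ has norm at most $r\sqrt D$. On large coordinates, use $|g_i-g_i'|\le2\Lambda/\sqrt d$. On the others, monotonicity of the subdifferential of the absolute value gives $(g_i-g_i')\Delta_i\le(g_i-g_i')z_i$. Together with (3), this yields
$$\langle g-g',\Delta\rangle\le2\Lambda\sqrt D\,|\Delta|+r\sqrt D\,|g-g'|\le C\Lambda\sqrt D\,|\Delta|.\tag{12}$$
Strong convexity now gives $|\Delta|\le C\Lambda\sqrt D/r$. With (9), this proves (b).

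For (10), suppose first that $|\Delta|\le r/4$. Then the segment $[y,y']$ lies in $\Omega'$, so both $x-y$ and $x'-y'$ are $s$-sparse. There are also at most $s$ large coordinates. Hence $\Delta$ is a $3s$-sparse vector plus a vector of norm at most $r\sqrt D$. Regularity gives the first inequality below, and (11) and (12) give the second:
$$|\Delta|\le C|A\Delta|+Cr\sqrt D,\qquad|A\Delta|^2\le C\Lambda r\sqrt D\,|\Delta|.$$
Together they imply $|\Delta|\le C\Lambda r\sqrt D$, which is at most $r/8$ for small $c_1$.

To remove the assumption $|\Delta|\le r/4$, move the second query along the segment from $x$ to $x'$. Its separation from $x$ never exceeds $D$. The distance $|\Delta|$ starts at zero, varies continuously, and cannot enter $(r/8,r/4]$. The assumption therefore holds throughout.

**Part (c), in both cases.** By (9), $|P\nabla_uF|\le r\ell$ at each query. This suffices if $\Lambda^2D>c_1$. If neither $y$ nor $y'$ lies in $\Omega$, both gradients vanish.

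Otherwise, by symmetry, assume $y\in\Omega$ and $\Lambda^2D\le c_1$. Write $\chi,\chi'$ for the cutoff values at $y,y'$, so that $|\chi-\chi'|\le C|\Delta|/r$. By (10),
$$|P(\nabla_uF(x)-\nabla_uF(x'))|\le r\big(|\chi-\chi'|\,|Py|+|\Delta|\big)\le C\Lambda r(r+\ell)\sqrt D.\qquad∎$$

## D Proof of Theorem 8

**Lower bound.** Case I of Lemma 13 holds unchanged with $F=H$ and $y(x)=x$. So does the error bound of Proposition 11. The global minimiser of $H$ lies in $\Omega\subset2B_2^d$, because $H(0)=r$ and $H>r$ outside $\Omega$.

Use the mean $aH(x/\lambda)$, with
$$r^2=C\beta_0/\beta_1,\qquad a=\epsilon/(c_0r),\qquad\lambda^2=\epsilon/(2c_0\beta_0).$$
By (3), its Hessian lies between $\beta_0I$ and $\beta_1I$. The hypotheses ensure that $r\le1$, $d\ge d_0\vee r^{-4}$ and $2\lambda\le R$.

Add the field of Proposition 10 at length $r\lambda\asymp\sqrt{\epsilon/\beta_1}$. The proof of that proposition applies to any modulus, and $\sigma(r\lambda)\asymp\sigma$ by (1). Proposition 11 then gives
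$$N(\epsilon)\ge\frac{c\,\sigma^2d^2}{a^2r^4}\asymp\frac{\beta_1}{\beta_0}\frac{d^2\sigma^2}{\epsilon^2}.$$

**Upper bound.** Use the untruncated estimator $\hat g_t$ with $\tau^2=c\epsilon/\beta_1$. The function $F_h$ is $\beta_0$-strongly convex, and $0\le F_h-F_\mu\le\beta_1\tau^2$. Apply Lemma 14 to $f-F_\mu$, and the Poincaré inequality to $F_\mu$. This gives
$$\mathbb E_{t-1}|\hat g_t|^2\le V:=C\big(d^2\sigma^2\beta_1/\epsilon+d\beta_1^2R^2\big).$$
Projected stochastic gradient descent with weighted averaging has expected error at most $2V/(\beta_0(n+1))$ for $F_h$ (Lacoste-Julien et al., 2012). Markov's inequality completes the proof. ∎
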